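# The Price of Limited Revisits in Stochastic Coupon Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic coupon probing, a marketer adaptively offers coupons under a hard budget to maximize a monotone submodular function of the users who accept. Tang's approximation policy rests on a structural step: only a constant factor is lost if no user is ever revisited. We study how far this step can be improved, with computation unrestricted.

Forbidding revisits can lose more than 9.8% of the optimum, even with two coupon values. Our main result is that allowing $R$ visits per user can still lose an $\Omega(1/\sqrt R)$ fraction, even for coverage functions. Conversely, if a visit may contain any number of offers, some policy with $O(\varepsilon^{-2}\log(1/\varepsilon)\log(\Gamma/\varepsilon))$ visits per user loses at most an $\varepsilon$ fraction, where $\Gamma$ is the budget divided by the smallest coupon. The exponent $1/2$ is therefore tight, up to logarithmic factors, for polynomially bounded $\Gamma$.

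## 1 Introduction

A marketer who recruits influential users with coupons has good reason to start with small offers. If a user declines, the marketer can raise the offer at once, or approach other users first and return after learning whom it still needs. Returning is more flexible, but it leaves many negotiations open and makes policies harder to design.

Tang [12] formalized this setting as *stochastic coupon probing*. His problem **P.A** allows $K$ probes per user and limits the redeemed coupons to a total value of $B$. He solves it through a restricted problem **P.B**, in which all probes of a user occupy consecutive rounds. The resulting policy has ratio about $0.03$, so the restriction costs at most a constant factor. This leaves open whether it costs anything, and whether a few returns would remove the cost.

We call a maximal run of consecutive probes of one user a *visit*, and prove the following.

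- **One visit (Theorem 1).** On some instances with two coupon values and $K=2$, the optimum of **P.B** is at most $0.902$ times that of **P.A**.
- **$R$ visits (Theorem 2).** For every $R$, there is an instance on which every policy with $R$ visits per user loses an $\Omega(1/\sqrt R)$ fraction of the optimum of **P.A** with $K=O(R)$. The coupons are integers and $B=O(R^{3/2})$.
- **Tightness (Theorem 3).** If the number of probes within a visit is unlimited, $O(\varepsilon^{-2}\log(1/\varepsilon)\log(\Gamma/\varepsilon))$ visits always suffice for loss $\varepsilon$. This is an existence result, with no claim about running time.

The quadratic dependence on $1/\varepsilon$ comes from the hard budget. With budget $(1+\varepsilon)B$, a policy with $1+\log_{1+\varepsilon}\Gamma$ probes per user loses nothing (Lemma 4).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves the main lower bound, Section 5 gives the nearly matching policy, and Section 6 concludes. Table 1 collects the notation.

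**Table 1: Symbol table.**

| Notation | Meaning |
|---|---|
| $\mathcal V,\ \mathcal C$ | users and coupon values |
| $p_{v,c}$ | probability that $v$ accepts $c$ |
| $I(S)$ | utility of seed set $S$ |
| $B,\ \Gamma$ | the budget, and $B/\min\mathcal C$ |
| $\mathrm{OPT}(R,K)$ | optimum with $R$ visits and $K$ probes per user |

## 2 Related Work

Two lines of research are close to this paper. The first is budgeted pricing. Besides [12], it includes the $1-1/e$ bounds for large markets of Anari, Goel and Nikzad [1] and of Balkanski and Hartline [2]. These concern truthful mechanisms and single posted prices, so revisits do not arise. Feige's theorem [7] rules out polynomial-time ratios above $1-1/e$ for coupon probing unless P = NP. It uses deterministic instances, on which **P.A** and **P.B** coincide. Our bounds compare the optima of the two problems.

The second line measures the cost of restricting adaptivity. Farias and Madan [6] study bandit policies that never return to an arm. Gupta et al. [9] show that returning can be essential in non-martingale bandits. Adaptivity gaps for submodular probing appear in [5, 10], and Barak and Talgam-Cohen [3] limit the number of adaptive observations in stochastic knapsack. Our restricted policies remain fully adaptive. We know of no earlier separation of **P.B** from **P.A**, and no earlier rate in the number of visits for this problem.

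We borrow several ideas. The calculation in Theorem 1 follows the style of i.i.d. prophet inequalities [11]. Tree-shaped instances are standard for adaptivity gaps [5], and our utility resembles Feige's partition systems [7]. Section 5 uses simulated outcomes, as in [12], and blocks of small total probability, as in [4, 8].

## 3 Preliminaries and Problem Formulation

### 3.1 Models

There are finitely many users $\mathcal V$ and positive coupon values $\mathcal C$, each at most $B$. Each user $v$ has an independent threshold $\sigma_v$, uniform in $[0,1]$. She accepts coupon $c$ if and only if $\sigma_v\le p_{v,c}$, where $p_{v,c}$ is nondecreasing in $c$.

In each round, a possibly randomized policy offers some non-seed a coupon no larger than the remaining budget. If she accepts, the coupon is paid and she becomes a seed. We also say that she is *bought*. The following fact is immediate.

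**Fact 1.** *Given any history, the thresholds of the non-seeds are independent, and $\sigma_v$ is uniform on $(q_v,1]$. Here $q_v$ is the largest $p_{v,c}$ over coupons that $v$ has rejected, or $0$ if there are none. Thus $v$ accepts $c$ with conditional probability*
$$\frac{(p_{v,c}-q_v)^+}{1-q_v}\in[\,p_{v,c}-q_v,\ p_{v,c}\,].$$

The utility $I$ is monotone and submodular, with $I(\emptyset)=0$. Our lower bounds use coverage functions with rational weights, so they also hold for cascades in social networks. To see this, replace each covered element by a large group of followers who accept no coupons, and use edges of probability one.

### 3.2 Problem Formulation

> **P.R:** Maximize the expected utility of the seed set, **subject to** the budget $B$, at most $R$ visits per user, and at most $K$ probes per user.

Write $\mathrm{OPT}(R,K)$ for the optimum and $\mathrm{OPT}=\mathrm{OPT}(\infty,\infty)$. The optima of **P.A** and **P.B** are $\mathrm{OPT}(\infty,K)$ and $\mathrm{OPT}(1,K)$.

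**A Toy Example.** Take $m$ communities of $n$ users each, and let $I$ count the communities that contain a seed. The coupons are $1/m$ and $1$, with $p_{v,1/m}=1/(2n)$ and $p_{v,1}=2/n$. Put
$$b_n=\Big(1-\frac1{2n}\Big)^n-\Big(1-\frac2n\Big)^n,\qquad B=mb_n+m^{2/3}+2.$$

**Theorem 1.** *For sufficiently large $n$ and $m$, this instance has $\mathrm{OPT}(1,\infty)\le0.902\,\mathrm{OPT}(\infty,2)$.*

*Proof.* In each community, offer the small coupon to everyone and then the large coupon to everyone, stopping at the first acceptance. A community redeems the large coupon with probability $b_n$. By Chebyshev's inequality, the budget suffices with probability $1-o(1)$. Hence $\mathrm{OPT}(\infty,2)\ge m(1-e^{-2}-o(1))$.

Now consider a policy with one visit per user. Let $\theta=4/7$, $y_0=1$ and
$$y_{k+1}=\min\Big\{\Big(1-\frac1{2n}\Big)y_k,\ \Big(1-\frac2n\Big)y_k+\frac{3\theta}{2n}\Big\}.$$
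Define a potential that counts $y_k$ for each seedless community with $k$ unvisited users, plus $\theta$ for each large coupon redeemed.

The two terms of the minimum correspond to offering only the small coupon and to offering both in increasing order. Starting with the large coupon gives a larger value than the second term. So no visit decreases the expected potential. Since $y_k\le1$, the expected utility is at most $m(1-y_n)+\theta B$.

The recurrence is the Euler scheme for $y'=-y/2-\frac32(y-\theta)^+$ with $y(0)=1$. The solution is $\frac37+\frac47e^{-2t}$ until $t=\ln2$, and then decays at rate $1/2$. Thus $y_n\to\frac47\sqrt{2/e}$, and the ratio of the optima is asymptotically at most
$$\frac{1-\frac47\sqrt{2/e}+\frac47(e^{-1/2}-e^{-2})}{1-e^{-2}}<0.9011.\qquad\blacksquare$$

## 4 A Lower Bound for $R$ Visits

**Overview.** A good policy walks down a random path of length $T$ in a tree, and buys $L$ members of a crowd on the way. At each level the useful part of the crowd shrinks unpredictably, and the appropriate coupon grows by one. A policy with $R\ll T$ visits cannot keep returning to the members who remain useful, so it misses most of these purchases.

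It can make up for a missed purchase by paying one unit more. However, the budget is exact, so each extra unit costs it a cheap seed worth about $1/T$. Its loss is therefore of order $\min\{1/L,\ L/T\}$, and we take $T=L^2$.

### 4.1 The Instance

Let $L=\lceil L_0\sqrt R\rceil$, where $L_0\ge1000$ is a sufficiently large absolute constant. Set
$$T=L^2,\qquad B=9LT,\qquad\mathcal C=\{1,\dots,B\}.$$
Choose an integer $M$ sufficiently large in terms of $L$. Then choose a multiple $N$ of $M$, sufficiently large in terms of both.

Take a complete tree of depth $T$ in which each internal node has $N$ *marked* and $N$ *unmarked* children. The root is unmarked, and $|u|$ denotes the depth of $u$. There are three kinds of users.

**Guides.** Every non-root node is a user, called a guide. It is *heavy* if it or its parent is marked, and *light* otherwise. Its price is $T$ if it is heavy and $1$ if it is light. We set $p_{u,c}=L/N$ when $c$ is at least this price, and $p_{u,c}=0$ otherwise.

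**The crowd.** The crowd $\Omega$ has one member for each way of choosing, at every internal node, $2N/M$ of its $2N$ children. The member *likes* the chosen children. Let $\Omega_u$ be the set of members who like every non-root node on the path to $u$, including $u$. Then $|\Omega_u|=|\Omega|M^{-|u|}$.

For $0\le j<T$, put $p_{\omega,T+j}=4M^j/(L|\Omega|)$. Coupons below $T$ are rejected, and coupons above $2T-1$ have the same acceptance probability as $2T-1$. Thus
$$\sum_{\omega\in\Omega_u}p_{\omega,T+j}=\frac4L\,M^{j-|u|}\qquad(0\le j<T).\tag{1}$$
All crowd members count as heavy.

**Closers.** Consider a root-to-leaf path $w_0,\dots,w_T$ with exactly $L$ marked nodes, no two of them adjacent. Let $J=\{j:w_{j+1}\text{ is marked}\}$. A *team* consists of the guides $w_1,\dots,w_T$ and distinct crowd members $\omega_j\in\Omega_{w_j}$, indexed by $j\in J$.

Give $\omega_j$ the price $T+j$, and let $\kappa$ be the total price of the team. Then $\kappa\le T+4LT<B/2$. Each team has its own user, its closer, who accepts exactly the coupons $c\ge B-\kappa$. At most one closer can be bought.

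**Utility.** Let $X_1$ contain each heavy user independently with probability $1/L$. Let $X_2$ contain each light guide independently with probability $1/T$. A seed set $S$ *covers* $X$ if $S\cap X\ne\emptyset$, or if $S$ contains a closer whose team is disjoint from $X$. Define
$$I(S)=\tfrac12\Pr[S\text{ covers }X_1]+\tfrac12\Pr[S\text{ covers }X_2].$$
This is a weighted coverage function. A team together with its closer has the maximum value $1$.

### 4.2 A Policy That Revisits

**Lemma 1.** $\mathrm{OPT}(\infty,T)\ge1-e^{-\Omega(L)}$.

*Proof.* Start at the root, and do the following at each internal node $u$.

*Step 1:* If $u$ is unmarked and fewer than $L$ crowd members have been bought, offer $T+|u|$ to the non-seeds in $\Omega_u$ until one accepts.

*Step 2:* Take the marked children of $u$ if Step 1 made a purchase, and the unmarked children otherwise. Offer them their prices until one accepts, and move to that child.

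If we reach a leaf with $L$ crowd members, we have bought a team for exactly $\kappa$, and we buy its closer. No user is probed more than $T$ times.

Step 2 fails at some level with probability at most $Te^{-L}$. In Step 1, all earlier offers to the crowd were at most $T+|u|-1$, and fewer than $L$ members are seeds. By Fact 1 and (1), for large $M$ and $N$ each execution succeeds with conditional probability at least $1-e^{-3.6/L}\ge3/L$.

Reaching a leaf with too few crowd members requires at least $T-L$ executions with fewer than $L$ successes. By a Chernoff bound, this has probability $e^{-\Omega(L)}$. $\blacksquare$

### 4.3 Policies with $R$ Visits

Fix any policy with at most $R$ visits per user. Regard the root as bought at time zero. The *period* of a bought node $u$ runs from its purchase until the next purchase of a guide, or until the policy stops.

For a bought internal node $u$, let $O_u$ be the set of members of $\Omega_u$ probed during its period. Buying a member of $\Omega_u$ in this period with coupon $T+|u|$ is called a *prompt* purchase. For $O\subseteq\Omega$, write $\mu_u(O)=|O\cap\Omega_u|/|\Omega_u|$.

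**Lemma 2.** *With probability at least $1/2$, all of the following hold.*

*(a) No node is bought after one of its proper descendants.*

*(b) After a node $u$ is bought, no member of $\Omega_u$ accepts a coupon below $T+|u|$.*

*(c) After a node $u$ and a crowd member $\omega$ have both been bought, no child of $u$ liked by $\omega$ is bought.*

*(d) If the period of $u$ ends with the purchase of a child $u'$ of $u$, then $\mu_w(O_u)\ge\mu_u(O_u)-1/T$ for every leaf $w$ in the subtree of $u'$.*

*(e) If $\sum_u\mu_u(O_u)\le T/64$, summing over bought internal nodes, then at most $L/4$ purchases are prompt.*

*(f) At most $L/4$ marked nodes $u'$ have the following property, where $u$ is the parent of $u'$: after $u'$ is bought, a member of $\Omega_u$ accepts $T+|u|$.*

*Proof.* At most $B$ users are bought. We apply Fact 1 at the moment the node or pair in question has been bought, and take union bounds. Property (a) fails with probability at most $BTL/N$. By (1), property (b) fails with probability at most $4B/(LM)$. Property (c) fails with probability at most $B(B+1)\cdot2L/M$.

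For (d), let $\gamma=1/(2T)$, and first fix $u$ and $O\subseteq\Omega_u$. Call a child of $u$ *bad for $O$* if its subtree has a leaf $w$ with $\mu_w(O)<\mu_u(O)-\gamma$. Suppose there are $s\ge1$ bad children, and pick such a leaf $w^i$ under each. For $\omega$ uniform in $\Omega_u$, put
$$\rho_i=M^{T-|u|}\,\mathbf 1[\omega\in\Omega_{w^i}],\qquad\rho=\frac1s\sum_i\rho_i.$$
We have $\mathbb E\rho_i=1$ and $\mathbb E\rho_i^2\le M^T$. Two given children of $u$ are both liked with probability at most $M^{-2}$, and choices at different nodes are independent. So $\mathbb E\rho_i\rho_k\le1$ for $i\ne k$, and $\operatorname{Var}\rho\le M^T/s$. Therefore
$$\gamma<\mathbb E[\mathbf 1_O(1-\rho)]\le\sqrt{M^T/s},$$
which gives $s\le M^T/\gamma^2$.

During the period of $u$, record the set of members of $\Omega_u$ probed so far whenever its $\mu_u$-measure first reaches a positive multiple of $\gamma$. When a set is recorded, the conditional probability that a child bad for it is bought later is at most $M^TL/(\gamma^2N)$. At most $2T(B+1)$ sets are recorded in the whole run.

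Suppose no such child is bought. The set $O_u$ contains the last set recorded in its period (the empty set if there is none), and exceeds it in $\mu_u$-measure by less than $\gamma$. Hence (d) holds. By the choice of $M$ and $N$, properties (a)–(d) fail with total probability at most $1/10$.

For (e), add $1/|\Omega_u|$ to a counter whenever a member $\omega\in\Omega_u$ is probed for the first time in the period of an internal node $u$. A prompt purchase of $\omega$ in this period requires $\sigma_\omega\le p_{\omega,T+|u|}$. Just before that first probe, this event has conditional probability at most $4/(L|\Omega_u|)$. So the first probes that leave the counter at most $T/64$ lead to at most $(4/L)(T/64)=L/16$ prompt purchases in expectation. By Markov's inequality, (e) fails with probability at most $1/4$.

For (f), at most $B/T=9L$ marked nodes are bought. By (1), each has the stated property with conditional probability at most $4/L$. So (f) fails with probability at most $144/L$.

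The failure probabilities sum to less than $1/2$. $\blacksquare$

**Lemma 3.** *Suppose (a)–(f) hold, and the policy buys a closer and all heavy members of its team. Let $D$ be the number of team guides not bought, and let $F$ be the number of guides bought outside the team. Then $F\le3D$ and $D\ge L/10$.*

*Proof.* Describe the team by $w_0,\dots,w_T$, $J$ and $(\omega_j)_{j\in J}$. Call a depth $d\ge1$ *sound* if $w_{d-1}$ and $w_d$ are both bought. At most $2D$ depths are unsound. We use the following observation.

> $(*)$ If $d$ is sound and $\omega\in\Omega_{w_d}$ is bought, then $\omega$ is bought after $w_d$, with a coupon of at least $T+d$.

Indeed, $w_{d-1}$ is bought before $w_d$ by (a). Since $\omega$ likes $w_d$, buying $\omega$ before $w_d$ would contradict (c). The bound on the coupon then follows from (b).

*The budget.* Let $T+i_j$ be the coupon paid to $\omega_j$, so that $i_j\ge0$. By $(*)$, every depth in $(i_j,j]$ is unsound.

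These intervals are disjoint. If $j'<j$ both lie in $J$, then $j'+2\le j$. The guides $w_{j'+1}$ and $w_{j'+2}$ are heavy and hence bought, so $(*)$ gives $i_j\ge j'+2$.

Underpaying crowd members therefore saves at most $2D$ relative to their prices. The missing guides are light and save a further $D$. Let $P$ count the $j\in J$ with $i_j>j$. At most $\kappa$ is spent on users other than the closer, so
$$F+P\le3D.\tag{2}$$

*The visits.* Suppose $D<L/10$. Call $j\in\{0,\dots,T-1\}$ *clean* if $w_j$ is bought and its period ends with the purchase of $w_{j+1}$. If depth $j+1$ is sound, then by (a) the index $j$ is clean unless the period of $w_j$ ends with a guide outside the team. So at least $T-2D-F$ indices are clean.

There are $1+T-D+F$ periods. Hence at most $1+D+2F\le1+7D\le L$ of them do not come from clean indices.

Probes of a crowd member in different periods belong to different visits. So each member lies in at most $R$ of the sets $O_u$. By (d),
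$$\sum_u\mu_u(O_u)\le L+\sum_{j\text{ clean}}\Big(\mu_{w_T}(O_{w_j})+\frac1T\Big)\le L+R+1\le\frac T{64}.$$
By (e), at most $L/4$ purchases are prompt.

*The count.* Remove from $J$ the $P$ indices with $i_j>j$, and the at most $2D$ indices that are unsound depths. For each remaining $j$, both $w_j$ and the heavy guide $w_{j+1}$ are bought. So at most $F$ of the remaining indices are not clean, and we remove these too. By (2), we have removed at most $5D$ indices.

For each index $j$ still left, $\omega_j$ is bought after $w_j$ with coupon exactly $T+j$. This follows from $(*)$ when $j\ge1$, and is immediate when $j=0$. Either this purchase is prompt, or it comes after that of $w_{j+1}$, in which case $w_{j+1}$ is counted in (f). Hence $L\le5D+L/4+L/4$, contradicting $D<L/10$. $\blacksquare$

### 4.4 Put It All Together

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $R\ge1$, there are an integer $K=O(R)$ and an instance with a coverage utility, integer coupons and $B=O(R^{3/2})$ such that*
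$$\mathrm{OPT}(R,\infty)\le\Big(1-\frac{c_0}{\sqrt R}\Big)\mathrm{OPT}(\infty,K).$$

*Proof.* Consider a run satisfying (a)–(f). It has at most $9L$ heavy seeds and at most one closer. We use $(1-1/x)^x\ge1/4$ for $x\ge2$.

- If no closer is bought, $X_1$ is uncovered whenever it contains no seed. This has probability at least $4^{-9}$.
- If the closer's team lacks a heavy member, $X_1$ is uncovered whenever it contains that member and no seed. This has probability at least $4^{-9}/L$.
- Otherwise Lemma 3 applies, and there are at most $T+F\le4T$ light seeds. The set $X_2$ is uncovered whenever it contains a missing team guide and no seed. This has probability at least
$$\big(1-(1-1/T)^D\big)4^{-4}\ge\frac D{2T}\,4^{-4}\ge\frac{4^{-9}}L.$$

By Lemma 2, $\mathrm{OPT}(R,\infty)\le1-4^{-10}/L$. For large $L_0$, Lemma 1 gives the claim with $K=T$. $\blacksquare$

A policy with $R$ probes per user makes at most $R$ visits per user. So the same instances show that the probe limit $K$ of **P.A** can itself cost an $\Omega(1/\sqrt K)$ fraction of $\mathrm{OPT}$.

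## 5 Extension: A Nearly Matching Policy

We now show that the exponent in Theorem 2 is correct when $\Gamma$ is polynomially bounded. Fix $0<\varepsilon<1/30$, and scale so that $\min\mathcal C=1$, $B=\Gamma$ and $\mathrm{OPT}=1$.

We simulate an optimal policy. Offers to users of small marginal utility are rounded up to a coarse grid. Offers to the other users are postponed and made in batches. Both changes cost money, which we save in advance by skipping some purchases.

### 5.1 Rounding

Suppose a policy may at any time declare a user *minor*, permanently. Call the policy *padded* if all its offers remain affordable when each coupon offered to a minor user is charged at $1+\varepsilon$ times its value.

**Lemma 4.** *Every padded policy can be converted into a feasible policy with the same distribution of seed sets. The new policy makes no additional visits to a user before she is declared minor, and probes her at most $1+\log_{1+\varepsilon}\Gamma$ times afterwards.*

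*Proof.* Group the coupons by the intervals $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. Let $d_1<d_2<\cdots$ be the largest coupons of the nonempty groups.

When a non-seed $v$ is declared minor, $\sigma_v$ is uniform on $(q_v,1]$. Cut this interval at the points $p_{v,d_i}$, so that piece $i$ ends at $p_{v,d_i}$ and a last piece ends at $1$. Draw an independent uniform point $\xi_i$ from each nonempty piece. Let $\sigma'_v$ be the point drawn from the piece containing $\sigma_v$. It has the same conditional distribution as $\sigma_v$, so we may continue the given policy with $\sigma'_v$ in place of $\sigma_v$.

To answer an offer $c$, take the largest $i$ with $\xi_i\le p_{v,c}$. If there is none, report a rejection. Otherwise $\sigma'_v\le p_{v,c}$ holds exactly when $\sigma_v\le p_{v,d_i}$. We learn this by offering $d_i$, unless $d_i$ has already been rejected.

If $i>1$, then $p_{v,c}\ge\xi_i>p_{v,d_{i-1}}$, so $c>d_{i-1}$. Thus in all cases $c$ lies in the group of $d_i$ or a later one, and $d_i\le(1+\varepsilon)c$. $\blacksquare$

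Declaring everyone minor at the start gives the statement about budget $(1+\varepsilon)B$ in the introduction.

### 5.2 Batching

Let $\pi^*$ be a deterministic optimal policy. We may assume that it offers each user the coupons in increasing order without skipping any, since inserting the skipped coupons only lowers payments.

A run of $\pi^*$ is then a walk down a finite decision tree. Each *step* $(v,c)$ tosses an independent coin with success probability
$$h=\frac{p_{v,c}-p_{v,c^-}}{1-p_{v,c^-}},$$
where $c^-$ is the preceding coupon, and $p_{v,c^-}=0$ if there is none.

Suppose $v$ is a non-seed who has only been offered coupons below $c$. By Fact 1, she accepts $c$ with probability at least $h$. By making this offer with a suitable probability, we obtain a coin of any bias up to $h$ whose success means that $v$ redeems $c$. We call this a *real* coin. A *fake* coin uses internal randomness only.

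Any subtree of $\pi^*$ can be run on a fresh instance with real coins. So if $Q$ is the set of users that $\pi^*$ buys from a given tree node onward, then
$$\mathbb E\,I(Q)\le1.\tag{3}$$

Let $k=\lfloor\log_2(\Gamma/\varepsilon)\rfloor+1$ and $\tau=\varepsilon/k$. The policy `BATCH` maintains a position in the tree and the set $A$ of all users who have had a successful coin, real or fake. Users never leave $A$. Write $\Delta(v)=I(A\cup\{v\})-I(A)$. The *gain* of a success is the increase in $I(A)$ that it causes.

`BATCH` works in blocks until its position at the end of a block is a leaf. At the start of a block, it declares minor all users with $\Delta(v)\le2\tau$. The others are *major*. A block has three stages.

*Stage 1 (walk).* Follow $\pi^*$. At a step with a minor user, toss the coin and move accordingly. At a step with a major user, add the step to a queue and move as if it had failed. Stop as soon as the queued probabilities sum to at least $\varepsilon$, or the gain in this block reaches $\tau$, or $\pi^*$ halts.

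*Stage 2 (settle).* Let $h_1,\dots,h_m$ be the queued probabilities in order, and put $g_i=h_i\prod_{l<i}(1-h_l)$. Try entries $1,\dots,m-1$ grouped by user, with each user's coupons increasing, and then try entry $m$. Stop at the first success.

Entry $i$ is given success probability $g'_i=g_i/(1-s)$, where $s$ is the sum of $g_l$ over the entries already tried. It is therefore selected with overall probability $g_i$. Since $s\le h_1+\dots+h_{m-1}<\varepsilon$, we have $(1-\varepsilon)g'_i\le h_i$. We toss a coin of bias $(1-\varepsilon)g'_i$. If it fails, we toss a fake coin that brings the total success probability up to $g'_i$.

*Stage 3 (roll back).* If an entry succeeded, *discard* all steps walked after it, and move to its success child. All other steps of the block are *kept*. Empty the queue.

Every coin is real, with four exceptions:

1. the supplementary coins of Stage 2;
2. the coin of a step $(v,c)$ for which $v\in A$, or for which the same pair occurred in an earlier step;
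3. the coin of a minor step with $\Delta(v)<\varepsilon c/\Gamma$;
4. the coin of any other minor step that fails the test below.

A minor step not covered by exception 2 or 3 has $1\le c/\Delta(v)\le\Gamma/\varepsilon$. Its *class* is $j=\lfloor\log_2(c/\Delta(v))\rfloor\in\{0,\dots,k-1\}$. For each class we maintain two quantities.

- $S_j$ is the total coupon value of the kept fake successes of class $j$ in completed blocks.
- $Y_j$ is the total coupon value of the real successes of class $j$ that are discarded or lie in the current block, plus $\varepsilon$ times the coupon value of all real successes of class $j$.

The step passes the test if $Y_j+(1+\varepsilon)c\le S_j$.

**Lemma 5.** *`BATCH` is well defined and padded. It visits each major user at most twice per block.*

*Proof.* Suppose a step $(v,c)$ calls for a real coin. Then $v\notin A$, so $v$ is not a seed. No earlier step had $v$ with a coupon of at least $c$. Otherwise, since $\pi^*$ skips no coupons, $(v,c)$ would already have occurred. Later steps of $v$ are also tossed later. So the real coin is available. The bound on visits follows from the order used in Stage 2.

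The test maintains $Y_j\le S_j$, because completing a block cannot increase $Y_j$ or decrease $S_j$.

Suppose the offer for some step is accepted. The successes on the tree path up to and including this step have total coupon value at most $B$. Every real success off this path is minor, and is either discarded or in the current block. These successes and all the $\varepsilon$ surcharges cost at most $\sum_jY_j\le\sum_jS_j$. The last sum counts only coupons on the path that were never paid. So the total charge is at most $B$. $\blacksquare$

Define the *weight* of a step as $h\Delta(v)$, with $\Delta(v)$ evaluated when the step is walked. Its expected gain, given the history at that moment, is at most its weight.

**Lemma 6.** *The kept steps are distributed as a run of $\pi^*$. Given the history at the start of any block, the expected total weight of all later steps is at most $2$. The expected total weight and the expected total gain of the discarded steps are each at most $2\varepsilon$.*

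*Proof.* Selecting entry $i$ with probability $g_i$ is equivalent to tossing the queued coins independently and taking the first success. So `BATCH` only reads some coins late, which proves the first claim.

The queued probabilities that precede any step in its block sum to less than $\varepsilon$. Given Stage 1, each step is therefore kept with probability at least $1-\varepsilon$. Moreover, when a step is walked, it becomes a kept success with conditional probability at least $(1-\varepsilon)h$.

When a kept step is walked, $A$ contains the users of all earlier kept successes. By submodularity, the values $\Delta(v)$ of the future kept successes sum to at most $I(Q)$, where $Q$ is their set of users. By (3), the expected future weight is at most $1/(1-\varepsilon)\le2$.

The last claim follows because, given Stage 1, each step is discarded with probability at most $\varepsilon$, and a discarded queued step has no gain. $\blacksquare$

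**Lemma 7.** *The expected total gain of the real successes is at least $1-28\varepsilon$.*

*Proof.* All gains sum to the final value of $I(A)$. Its expectation is at least $1$, because $A$ contains the users of the kept successes. We bound the expected gain of the fake successes under each exception, using Lemma 6.

*Exception 1.* Entry $i$ succeeds through its supplementary coin with probability $\varepsilon g_i\le\varepsilon h_i$. This contributes at most $2\varepsilon$.

*Exception 2.* A user in $A$ has no gain. If a pair is repeated, its previous occurrence was discarded, since a path of $\pi^*$ contains each pair at most once. That occurrence had at least the same weight, since $\Delta(v)$ never increases. Each discarded step is charged at most once in this way, so the contribution is at most $2\varepsilon$.

*Exception 3.* The kept successes have total coupon value at most $\Gamma$, so those under this exception gain at most $\varepsilon$. The discarded ones contribute at most $2\varepsilon$.

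*Exception 4.* Let $G_j$ be the total gain in class $j$, and let $D_j$ be its discarded part. A coupon in this class is between $2^j$ and $2^{j+1}$ times its gain.

Consider the last fake success of class $j$, if there is one. Its gain is at most $2\tau$, and the earlier gain in its block is below $\tau$. It failed the test, so at that moment
$$S_j<2^{j+1}(D_j+\varepsilon G_j+4\tau).$$
The successes counted in $S_j$ gain at most $S_j/2^j$. Every other fake success of class $j$ is discarded or lies in Stage 1 of this block, whose gain is below $3\tau$. The fake gain in class $j$ is thus at most $3D_j+2\varepsilon G_j+11\tau$. Summing over the $k$ classes and taking expectations gives $6\varepsilon+4\varepsilon+11\varepsilon=21\varepsilon$.

The four contributions total $28\varepsilon$. $\blacksquare$

### 5.3 Put It All Together

**Theorem 3.** *For every instance with a monotone submodular utility and every $0<\varepsilon<1/30$, there is*
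$$R=O\big(\varepsilon^{-2}\log(1/\varepsilon)\log(\Gamma/\varepsilon)\big)$$
*such that $\mathrm{OPT}(R,\infty)\ge(1-30\varepsilon)\,\mathrm{OPT}$.*

*Proof.* We claim that every block except the last has gain at least $\tau$ or weight at least $\varepsilon\tau$. Suppose its Stage 1 gains less than $\tau$. By monotonicity and submodularity, every major user then has $\Delta(v)>\tau$ throughout that stage. If the queued probabilities reached $\varepsilon$, the weight is at least $\varepsilon\tau$. Otherwise $\pi^*$ halted. Since this block is not the last, a queued entry succeeded, and it gained more than $\tau$. This proves the claim.

By Lemma 6, at the start of any block the expected number of remaining blocks is at most
$$1+\frac2\tau+\frac2{\varepsilon\tau}\le\frac3{\varepsilon\tau}.$$
Stop `BATCH` after $n=\lceil6/(\varepsilon\tau)\rceil\cdot\lceil\log_2(1/\varepsilon)\rceil$ blocks. By repeated use of Markov's inequality, this interrupts it with probability at most $\varepsilon$. By Lemma 6, the expected gain lost is at most $2\varepsilon$.

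By submodularity, the utility of the seeds is at least the total gain of the real successes. By Lemma 7, its expectation is at least $1-30\varepsilon$. Lemmas 4 and 5 now give a feasible policy with this utility and at most $2n+1+\log_{1+\varepsilon}\Gamma$ visits per user. $\blacksquare$

Theorems 2 and 3 together give the following.

**Corollary.** *Let $R^*(\varepsilon,\Gamma)$ be the least $R$ such that $\mathrm{OPT}(R,\infty)\ge(1-\varepsilon)\mathrm{OPT}$ on all instances with $B/\min\mathcal C\le\Gamma$. There is an absolute constant $c_1$ such that, for all sufficiently small $\varepsilon$ and all $\Gamma\ge c_1\varepsilon^{-3}$,*
$$\Omega(\varepsilon^{-2})\le R^*(\varepsilon,\Gamma)\le O\big(\varepsilon^{-2}\log(1/\varepsilon)\log\Gamma\big).$$

## 6 Conclusion

The passage from **P.A** to **P.B** in [12] loses a constant fraction of the optimum in the worst case, and no fixed number of revisits removes the loss. With unlimited probes per visit and polynomially bounded $\Gamma$, reducing the loss to $\varepsilon$ takes $\varepsilon^{-2}$ visits, up to logarithmic factors.

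The lower bounds also hold in the extended model of [12], by making its cap on the number of probed users nonbinding. Theorem 3 is proved only for the basic model. We leave open the exact constant for one visit, whether the factor $\log\Gamma$ is needed, and whether the same rate is achievable when probes, rather than visits, are limited.
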